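# Accuracy Criteria for Modified Approximate Proximal Point Algorithms in Banach Spaces, Sharp for Monotone Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Wu and Yao proved that relaxed and anchored proximal point algorithms in Hilbert space tolerate square-summable relative errors $\eta_n$. We extend both theorems to $m$-accretive operators with a zero in Banach spaces, for steps $c_n$ and relaxation factors bounded away from zero. Suppose that, up to constant factors, $c_n$ is nondecreasing and $\eta_n/c_n$ is nonincreasing. For $1<q<\infty$, the relaxed algorithm converges weakly for all such operators on all $L^q$ spaces if and only if
$$\sum_n\eta_n^r\Big(\frac{c_n}{\sqrt{c_0^2+\dots+c_n^2}}\Big)^{2-r}<\infty,\qquad r=\min\Big\{2,\frac q{q-1}\Big\}.$$
For the class of reflexive Opial spaces the same holds with $r=1$. For $r=1,2$ we also give sufficient criteria that need no monotonicity of the tolerances. Localized criteria give strong convergence of the anchored algorithm in uniformly smooth spaces.

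*Key words and phrases:* Proximal point algorithms, accretive operators, relative errors, $L^q$ spaces.

## 1. Introduction

Let $X$ be a real Banach space and let $T:X\to2^X$ be an $m$-accretive operator whose zero set $S=T^{-1}(0)$ is nonempty. In a Hilbert space, the $m$-accretive operators are exactly the maximal monotone ones. Proximal point algorithms approach $S$ by means of the resolvents $J_c=(I+cT)^{-1}$. Since these can rarely be evaluated exactly, one computes
$$y_n=J_{c_n}(x_n+e_n)\tag{1}$$
and accepts $y_n$ when
$$\|e_n\|\le\eta_n\|y_n-x_n\|.\tag{2}$$
The question is how large the tolerances $\eta_n\ge0$ may be.

For the iteration $x_{n+1}=y_n$ in Hilbert space, Rockafellar [13] used $\sum\eta_n<\infty$. Han and He [8] showed that $\sum\eta_n^2<\infty$ is enough in $\mathbb R^d$. Solodov and Svaiter [14] allowed a constant tolerance, but added a projection step. Building on Xu [16], Ceng, Wu and Yao obtained the following results.

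**Theorem 1.1** [6, Theorem 3.1]. *Let $X$ be a Hilbert space and let $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$, where $0\le\alpha_n\le1-\delta$ for some $\delta>0$ and $\inf c_n>0$. If (1) and (2) hold with $\sum\eta_n^2<\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Theorem 1.2** [6, Theorem 3.2]. *Let $X$ be a Hilbert space and let $x_{n+1}=\beta_nx_0+(1-\beta_n)y_n$, where $\beta_n\in[0,1]$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $c_n\to\infty$. If (1) and (2) hold with $\sum\eta_n^2<\infty$, then $\{x_n\}$ converges strongly to $P_S(x_0)$.*

Tian and Wang [15] replaced $c_n\to\infty$ by $\inf c_n>0$ in Theorem 1.2, and also admitted $\eta_n^2=o(\beta_n)$. In Banach spaces, Kamimura and Takahashi [9] treated both algorithms with summable errors, and Aoyama and Toyoda [1] treated the exact anchored algorithm. Bravo, Cominetti and Pavez-Signé [4] bounded the residuals of inexact Krasnosel'skiĭ–Mann iterations in arbitrary norms in terms of the $\|e_n\|$. We know of no sharp condition on the $\eta_n$ for accretive operators outside Hilbert space.

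The proof of Theorem 1.1 rests on a bound for $\sum\|y_n-x_n\|^2$. In $L^q$ with $q>2$, that argument bounds only $\sum\|y_n-x_n\|^q$ and leads to the condition $\sum\eta_n^{q/(q-1)}<\infty$. Without uniform convexity it gives nothing.

In this paper we extend Theorems 1.1 and 1.2 and the results of [15] to Banach spaces (Theorems 3.1 and 3.2). Under the monotonicity assumption stated in the abstract, our criterion for weak convergence is also necessary (Theorem 3.3 and Corollary 3.1).

For example, take $0\le\alpha_n\le1-\delta$, steps with $0<\inf c_n\le\sup c_n<\infty$, and $\eta_n=n^{-1/2}(\log n)^{-\gamma}$ for large $n$. The exact thresholds are as follows.

| Class of spaces | Weak convergence is guaranteed if and only if |
|---|---|
| $L^q$, $1<q\le2$ | $\gamma>1/2$ |
| $L^q$, $2<q<\infty$ | $\gamma>1-1/q$ |
| Reflexive spaces with the Opial property | $\gamma>1$ |

So Theorem 1.1 itself is false in $L^q$ for every $q>2$. Yet for such steps the critical power $n^{-1/2}$ is the same in all three classes, and the geometry affects only the logarithm.

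## 2. Algorithms and Preliminaries

An operator $T$ is *accretive* if
$$\|y-y'\|\le\|y-y'+t(v-v')\|\qquad(v\in Ty,\ v'\in Ty',\ t>0).\tag{3}$$
It is *$m$-accretive* if, in addition, $I+cT$ is onto for every $c>0$. Each $J_c$ is then nonexpansive with fixed point set $S$, and $\|y-J_1y\|\le\|v\|$ for $v\in Ty$.

The space $X$ has the *Opial property* if $z_n\rightharpoonup z$ implies $\liminf\|z_n-z\|<\liminf\|z_n-z'\|$ for all $z'\ne z$. It is *2-uniformly convex* if, for some $\mu>0$,
$$\mu\|x-y\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\big\|\tfrac{x+y}2\big\|^2\qquad(x,y\in X).$$
Hilbert spaces and $L^q$ spaces with $1<q\le2$ are 2-uniformly convex [3]. Complex spaces are regarded as real ones, and $\mathcal J$ denotes the normalized duality map.

Throughout the paper, $T$ is $m$-accretive, $S\neq\emptyset$ and $c_n\ge c>0$.

**Algorithm 2.1** (relaxed).

(i) Fix $x_0\in X$, $\delta\in(0,1]$ and $\alpha_n\in[0,1-\delta]$.

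(ii) Compute $y_n$ by (1).

(iii) Put $x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n$.

**Algorithm 2.2** (anchored).

(i) Fix $x_0,u\in X$ and $\beta_n\in[0,1]$ with $\beta_n\to0$ and $\sum\beta_n=\infty$.

(ii) Compute $y_n$ by (1).

(iii) Put $x_{n+1}=\beta_nu+(1-\beta_n)y_n$.

We write
$$\lambda_n=1-\alpha_n,\qquad d_n=\|y_n-x_n\|,\qquad v_n=\frac{x_n+e_n-y_n}{c_n}\in Ty_n.$$
For $k\le n$, $k\le b\le\infty$ and $r\in[1,2]$, put
$$\sigma(k,n)=(c_k^2+\dots+c_n^2)^{1/2},\qquad K(n,k)=\frac{c_n}{\sigma(k,n)},\qquad\theta(k,b)=\sum_{n=k}^b\eta_n^rK(n,k)^{2-r}.$$
We use two conditions on the parameters, each for some $\kappa\ge1$ and all $k\le n$:

**(R)** $\alpha_kc_k\le\kappa c_n$.

**(M)** $c_k\le\kappa c_n$ and $\eta_n/c_n\le\kappa\,\eta_k/c_k$.

Condition (R) holds if the steps are bounded or nondecreasing, or if $\alpha_n\equiv0$. Condition (M) implies (R). It holds if the steps are bounded or nondecreasing and $\eta_n$ is nonincreasing.

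Our results apply in each of three cases.

**(H1)** $r=1$, $X$ is any Banach space, and (R) holds.

**(H2)** $r=2$ and $X$ is 2-uniformly convex.

**(H3)** $1<r<2$, (M) holds, and $X$ is a closed subspace of $L^q(\Omega;H)$, where $H$ is a Hilbert space and $1/q+1/r=1$.

The letter $C$ denotes constants that depend only on $\delta,\kappa,r$ and $\mu$. We first collect the known results that we need.

**Lemma 2.1.**

(i) [5] *Let $X$ be uniformly convex and $U:X\to X$ nonexpansive. If $z_n\rightharpoonup z$ and $z_n-Uz_n\to0$, then $Uz=z$.*

(ii) [11] *Let $X$ be uniformly convex with Fréchet differentiable norm, and let $z_{n+1}=U_nz_n$ with each $U_n:X\to X$ nonexpansive. Then $\lim\langle z_n,\mathcal J(p-p')\rangle$ exists for any common fixed points $p,p'$ of the $U_n$.*

(iii) [12] *If $X$ is uniformly smooth, then $Qu=\lim_{t\to\infty}J_tu$ exists and lies in $S$. In a Hilbert space, $Q=P_S$.*

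(iv) [16, Lemma 2.5] *Let $a_n\geq0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma is modeled on the error bound of [4, Theorem 1.1]. Reading a recursive estimate as a race between two particles is an idea from [4, 7], which continue the work of Baillon and Bruck [2]. The recursion (4) is Kobayashi's [10]. We need variable steps and a boundary condition that may grow linearly, and we obtain both by a martingale argument.

**Lemma 2.2.** *Consider Algorithm 2.1 with arbitrary errors, and assume (R). Let $l\le N$ and $B,\Gamma\ge0$ satisfy*
$$\|y_n-x_l\|\le B+\Gamma(c_l+\dots+c_n)\qquad(l\le n\le N).$$
*Then*
$$d_N\le C\Big(\Gamma c_N+BK(N,l)+\sum_{k=l}^NK(N,k)\|e_k\|\Big).$$

*Proof.* We may take $l=0$. Put $z_{2k}=x_k$, $z_{2k+1}=y_k$, $A=\kappa c_N$, and
$$t_{2k}=\sum_{m<k}\lambda_mc_m,\quad t_{2k+1}=t_{2k}+c_k,\qquad w_{2k}=\sum_{m<k}(1-\alpha_m^2)c_m^2,\quad w_{2k+1}=w_{2k}+c_k^2.$$
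Since $x_k$ is a convex combination of $x_0,y_0,\dots,y_{k-1}$, we have $\|z_j-z_0\|\le B+\Gamma t_j/\delta$ for $j\le2N+1$. By (R),
$$t_i\le t_j+A,\qquad w_i\le w_j+A^2\qquad(i\le j\le2N+1).$$

*Step 1. A Markov chain.* Consider a chain on pairs $i\le j$ that starts at $(2N,2N+1)$ and stops when $i=j$ or $i=0$. Otherwise it moves as follows.

- If some coordinate is even, take the smallest even coordinate, say $2k+2$. Replace it by $2k+1$ with probability $\lambda_k$ and by $2k$ with probability $\alpha_k$. Reorder the pair if necessary.
- If $(i,j)=(2m+1,2n+1)$, replace $i$ by $2m$ with probability $c_n/(c_m+c_n)$. Otherwise replace $j$ by $2n$.

The sum $i+j$ decreases at each move, so the number of moves is bounded.

In a move of the first kind, $\|z_i-z_j\|$ is at most the expectation of its next value, by convexity of the norm. For the second kind, (3) with $t=c_mc_n/(c_m+c_n)$ gives
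$$\|y_m-y_n\|\le\frac{c_n}{c_m+c_n}\big(\|x_m-y_n\|+\|e_m\|\big)+\frac{c_m}{c_m+c_n}\big(\|y_m-x_n\|+\|e_n\|\big).\tag{4}$$
Thus a cost $\|e_k\|$ arises only when a coordinate moves from $2k+1$ to $2k$. This happens at most twice, and afterwards the chain is at a state with $i<j$ and $i\le2k$.

Let $\pi_k$ be the probability of ever visiting such a state. Iterating the one-step inequalities gives
$$d_N\le B\pi_0+\frac\Gamma\delta\,\mathbb E\big[t_j\mathbf 1_{\{0=i<j\}}\big]+2\sum_{k=0}^N\pi_k\|e_k\|,\tag{5}$$
where the expectation refers to the final state.

*Step 2. A martingale and a supermartingale.* Put $D=t_j-t_i$.

In a move of the first kind, the pair $(t,w)$ of the moving coordinate changes by $(\alpha_kc_k,\alpha_k^2c_k^2)$ with probability $\lambda_k$, and by $(-\lambda_kc_k,-(1-\alpha_k^2)c_k^2)$ with probability $\alpha_k$. In a move of the second kind, $(D,w_i+w_j)$ changes by $(c_m,-c_m^2)$ or by $(-c_n,-c_n^2)$.

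In both cases the change $\Delta$ of $D$, computed before any reordering, has mean zero. Its second moment is $\alpha_k\lambda_kc_k^2$ or $c_mc_n$, respectively, and this equals the mean decrease of $w_i+w_j$. Hence
$$D^2+w_i+w_j\quad\text{is a martingale}.\tag{6}$$
The same list shows that
$$\text{in each move, }\Delta^2\le A^2\ \text{ or }\ w_i+w_j\text{ decreases by at least }\Delta^2.\tag{7}$$

Let $U=D+2A/\delta$ if $i<j$, and $U=0$ if $i=j$. Since $D\ge-A$, we have $|D|\le U$. The coordinates can meet or cross only in a move from a state $(2k+1,2k+2)$. There $U=2A/\delta-\alpha_kc_k$, and the expectation of the next value is $\alpha_k(c_k+2A/\delta)$. This is no larger, because $\lambda_k\ge\delta$ and $\alpha_kc_k\le A$.

So $U$ is a supermartingale with initial value $U_0=c_N+2A/\delta\le Cc_N$. In particular, the expectation in (5) is at most $Cc_N$.

*Step 3. We claim that $\pi_k\le CK(N,k)$.* Put $L=(w_{2N}-w_{2k})^{1/2}$. Then $\sigma(k,N)\le c_N+L/\sqrt\delta$, so it suffices to show that $L\pi_k\le Cc_N$. This is clear if $L\le A$. Assume that $L>A$, and hence $L>c_N$.

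Stop the chain as soon as $i=j$, or $i\le2k$, or $|D|\ge L$. Put
$$V=w_{2N}+w_{2N+1}-w_i-w_j,\qquad\Phi=2L|D|-D^2+V+3A^2.$$
We always have $V\ge-2A^2$. By (6) and optional stopping, $\mathbb E\Phi\le2LU_0+3A^2$ at the stopped state.

If $|D|<L$ at that state, then $\Phi\ge V+3A^2\ge0$. If also $i\le2k$, then $V\ge L^2-2A^2$, so $\Phi\ge L^2$.

If $|D|\ge L$, then at least one move has been made, and the last one satisfies $|D|-L\le|\Delta|$. By (7), $\Delta^2\le V+3A^2$. Hence
$$\Phi=L^2-(|D|-L)^2+V+3A^2\ge L^2.$$

Thus $\Phi\ge0$ always, and $\Phi\ge L^2$ whenever the stopped state has $i<j$. This includes the event that defines $\pi_k$. Therefore $L\pi_k\le2U_0+3A\le Cc_N$, and (5) completes the proof. ∎

We next recall standard inequalities for the Mazur map $Mf=|f|^{q/2-1}f$.

**Lemma 2.3.** *For $2<q<\infty$ and $f,g\in L^q(\Omega;H)$, let $G(f,g)=\int(|f|+|g|)^{q-2}|f-g|^2$. Then*
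$$\|f-g\|^q\le G(f,g)\le(\|f\|+\|g\|)^{q-2}\|f-g\|^2.$$
*Up to factors depending only on $q$, the quantity $G(f,g)$ is equivalent to each of*
$$\|Mf-Mg\|_2^2\qquad\text{and}\qquad\tfrac12\|f\|^q+\tfrac12\|g\|^q-\big\|\tfrac{f+g}2\big\|^q.$$

*Proof.* The first assertion follows from the triangle and Hölder inequalities. The second holds pointwise. For $s>2$, the Hessian of $|z|^s$ on $H$ lies between $s|z|^{s-2}I$ and $s(s-1)|z|^{s-2}I$. If $|a|\ge|b|$, then $|a+t(b-a)|$ is at most $|a|+|b|$ on $[0,1]$ and at least $(|a|+|b|)/4$ on $[0,\frac14]$.

Integrate the Hessian along this segment. The choice $s=q$ gives the equivalence with the convexity gap. The choice $s=1+q/2$, for which the gradient is $sM$, gives the other equivalence. ∎

We also use the notation
$$s_n=\sigma(0,n)^2,\qquad h_n=\eta_n/c_n,\qquad m(n)=\min\{m:s_m>s_n/2\},\qquad N_k=\{n\ge k:s_n<2s_k\}.$$
Then $m(n)\le k\le n$ if and only if $n\in N_k$. Moreover,
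$$\sigma(m(n),n)^2\ge s_n/2,\qquad\sum_{n\in N_k}K(n,0)^2\le2.\tag{8}$$

**Lemma 2.4.** *Assume (M). For $1\le\rho\le2$,*
$$\sum_{n\in N_k}\eta_n^\rho K(n,k)^{2-\rho}\le C(h_k\sqrt{s_k})^\rho,\qquad(h_k\sqrt{s_k})^r\le C\sum_{n=m(k)}^k\eta_n^rK(n,0)^{2-r}.$$

*Proof.* The first sum is at most $(\kappa h_k)^\rho\sum_{n\in N_k}c_n^2\sigma(k,n)^{\rho-2}$. Compare the last sum with $\int_0^{2s_k}s^{\rho/2-1}ds$.

The terms of the second sum are $h_n^rc_n^2s_n^{r/2-1}\ge(h_k/\kappa)^rc_n^2s_k^{r/2-1}$. Now use (8). ∎

The following estimate is the core of the paper.

**Lemma 2.5.** *Consider Algorithm 2.1 with arbitrary errors, and assume one of (H1)–(H3). For $p\in S$ and $0\le a\le b<\infty$, put*
$$E=\|x_a-p\|+\sum_{n=a}^b\|e_n\|,\qquad\Theta=\max_{a\le k\le b}\theta(k,b).$$
*Then*
$$\sum_{n=a}^b\eta_nd_n\le C\,\Theta^{1/r}E.$$

*Proof.* After shifting the index and translating, we may take $a=0$ and $p=0$. The vectors $x_n$, $y_n$ and $\hat x_n=x_n+e_n$, $n\le b$, then have norm at most $E$.

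*Step 1. Case (H1).* Apply Lemma 2.2 with $l=0$, $B=2E$ and $\Gamma=0$. Multiplying by $\eta_n$ and summing gives
$$\sum_{n=0}^b\eta_nd_n\le C\Big(2E\,\theta(0,b)+\sum_{k=0}^b\|e_k\|\,\theta(k,b)\Big)\le C\Theta E.$$

*Step 2. An energy estimate, and case (H2).* In case (H2) put $q=2$ and $G(f,g)=\|f-g\|^2$. In case (H3) take $G$ from Lemma 2.3. In both cases, $G^{1/2}$ is equivalent to a metric.

By (3) with $t=c_n/2$, we have $\|y_n\|\le\|(\hat x_n+y_n)/2\|$. Hence $G(\hat x_n,y_n)\le C(\|\hat x_n\|^q-\|y_n\|^q)$, and so
$$\|x_{n+1}\|^q\le\alpha_n\|x_n\|^q+\lambda_n\|y_n\|^q\le\|x_n\|^q+qE^{q-1}\|e_n\|-C^{-1}G(\hat x_n,y_n).$$
Summation gives $\sum_{n\le b}G(\hat x_n,y_n)\le CE^q$. Also $G(\hat x_n,x_n)\le(2E)^{q-2}\|e_n\|^2$. Therefore the numbers $g_n=G(x_n,y_n)^{1/2}$ satisfy
$$\sum_{n=0}^bg_n^2\le CE^q.\tag{9}$$
In case (H2), $g_n=d_n$, and the Cauchy–Schwarz inequality finishes the proof. From now on we assume (H3).

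*Step 3. We claim that, for $m\le n\le b$,*
$$d_n\le CK(n,m)\Big(\sum_{k=m}^ng_k^2\Big)^{1/q}+C\sum_{k=m}^nK(n,k)\|e_k\|.\tag{10}$$

Since $G(x_k,x_{k+1})\le2^{q-2}g_k^2$, Lemma 2.3 and the triangle inequality in $L^2$ give
$$\|y_j-x_l\|^{q/2}\le C\|My_j-Mx_l\|_2\le C\sum_{k=l}^jg_k\qquad(l\le j).\tag{11}$$

Put $W=\sum_{k=m}^ng_k^2$ and $\sigma=\sigma(m,n)$. If $W=0$, then $d_n=0$. Otherwise put $\Lambda=2\kappa\sqrt W/\sigma$. As in F. Riesz's rising sun lemma, choose $l\in\{m,\dots,n+1\}$ to maximize $\sum_{k=m}^{l-1}(g_k-\Lambda c_k)$.

Then $\sum_{k=j}^{l-1}(g_k-\Lambda c_k)\ge0$ for $m\le j<l$. The weights $\bar c_k=\max_{i\le k}c_i$ are nondecreasing and lie in $[c_k,\kappa c_k]$. Summation by parts gives $\sum_{k=m}^{l-1}\bar c_k(g_k-\Lambda c_k)\ge0$, whence
$$\Lambda\sum_{k=m}^{l-1}c_k^2\le\kappa\sqrt W\Big(\sum_{k=m}^{l-1}c_k^2\Big)^{1/2}.$$
Thus $\sum_{k=m}^{l-1}c_k^2\le\sigma^2/4$. It follows that $l\le n$ and $K(n,l)\le2K(n,m)$.

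The choice of $l$ also gives $\sum_{k=l}^jg_k\le\Lambda(c_l+\dots+c_j)$ for $l\le j\le n$. By (11), and since $2/q\le1$,
$$\|y_j-x_l\|\le CW^{1/q}\Big(\frac{c_l+\dots+c_j}\sigma\Big)^{2/q}\le CW^{1/q}\Big(1+\frac{c_l+\dots+c_j}\sigma\Big).$$
Lemma 2.2, with $B=CW^{1/q}$ and $\Gamma=B/\sigma$, now yields (10).

*Step 4. Summation.* Use (10) with $m=m(n)$, and write $W_n=\sum_{k=m(n)}^ng_k^2$. By (8), $K(n,m(n))\le\sqrt2K(n,0)$. Since $r(1-2/q)=2-r$, Hölder's inequality, (8) and (9) give
$$\sum_{n=0}^b\eta_nK(n,0)W_n^{1/q}\le\theta(0,b)^{1/r}\Big(\sum_{n=0}^bK(n,0)^2W_n\Big)^{1/q}\le\Theta^{1/r}\Big(2\sum_{k=0}^bg_k^2\Big)^{1/q}\le C\Theta^{1/r}E.$$
By Lemma 2.4 with $\rho=1$, the error terms in (10) contribute at most
$$C\sum_{k=0}^b\|e_k\|\sum_{n\in N_k}\eta_nK(n,k)\le C\sum_{k=0}^b\|e_k\|\,h_k\sqrt{s_k}\le C\Theta^{1/r}E.$$
Adding these two bounds proves the lemma. ∎

## 3. Main Results

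We study Algorithm 2.1 under the accuracy criterion (2) with
$$\lim_{k\to\infty}\ \sum_{n=k}^\infty\eta_n^r\Big(\frac{c_n}{\sqrt{c_k^2+\dots+c_n^2}}\Big)^{2-r}=0.\tag{12}$$
For $r=2$ this says that $\sum\eta_n^2<\infty$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by Algorithm 2.1. Assume one of (H1)–(H3), together with (2) and (12). Then:*

(a) *$\sum\|e_n\|<\infty$, and $\lim\|x_n-p\|$ exists for every $p\in S$;*

(b) *$v_n\to0$, and if $X$ is uniformly convex, then $\|y_n-x_n\|\to0$;*

(c) *$\{x_n\}$ converges weakly to a point of $S$ if $X$ is reflexive with the Opial property, or uniformly convex with Fréchet differentiable norm.*

*Proof.* We proceed in four steps.

*Step 1. Proof of (a).* By (12), we can choose $a$ so that the factor $C\Theta^{1/r}$ in Lemma 2.5 is at most $\frac12$ for every $b\ge a$. Then (2) gives
$$\sum_{n=a}^b\|e_n\|\le\frac12\Big(\|x_a-p\|+\sum_{n=a}^b\|e_n\|\Big).$$
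Hence $\sum_{n\ge a}\|e_n\|\le\|x_a-p\|$. Moreover,
$$\|y_n-p\|\le\|x_n-p\|+\|e_n\|,\qquad\|x_{n+1}-p\|\le\alpha_n\|x_n-p\|+\lambda_n\|y_n-p\|.$$
So $\|x_n-p\|$ converges. Since $\lambda_n\ge\delta$, the sequence $\|y_n-p\|$ has the same limit.

*Step 2. Proof of (b).* By (3), $\|y_n-p\|\le\|\frac12(x_n+e_n+y_n)-p\|$. If $X$ is uniformly convex, Step 1 therefore gives $d_n\to0$, and hence $v_n\to0$. This covers (H2) and (H3).

In case (H1), apply Lemma 2.2 with $B=\sup_n\|y_n-x_0\|$ and $\Gamma=0$:
$$\frac{d_n}{c_n}\le\frac Cc\Big(\frac B{\sqrt{n+1}}+\sum_{k=0}^n\frac{\|e_k\|}{\sqrt{n-k+1}}\Big)\to0.$$
Again $v_n\to0$. In all cases, it follows that $y_n-J_1y_n\to0$.

*Step 3. The Opial case.* If $y_{n_j}\rightharpoonup z$, then $\liminf\|y_{n_j}-J_1z\|\le\liminf\|y_{n_j}-z\|$. Hence $J_1z=z$, that is, $z\in S$. Since $\lim\|y_n-p\|$ exists for all $p\in S$, the Opial property excludes two distinct weak cluster points. By reflexivity, $y_n\rightharpoonup z$ for some $z\in S$.

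For $f\in X^*$ we have $|f(x_{n+1}-z)|\le(1-\delta)|f(x_n-z)|+|f(y_n-z)|$. Thus $x_n\rightharpoonup z$.

*Step 4. The uniformly convex case.* By Step 2 and Lemma 2.1(i), all weak cluster points of $\{x_n\}$ lie in $S$. Let $p,p'$ be two of them.

For each $m$, let $\{x_n^m\}_{n\ge m}$ start at $x_m$ and follow Algorithm 2.1 without errors. Then $\|x_n-x_n^m\|\le\sum_{k\ge m}\|e_k\|$, and $\langle x_n^m,\mathcal J(p-p')\rangle$ converges as $n\to\infty$ by Lemma 2.1(ii). Letting $m\to\infty$, we see that $\langle x_n,\mathcal J(p-p')\rangle$ is a Cauchy sequence. Hence
$$\|p-p'\|^2=\langle p-p',\mathcal J(p-p')\rangle=0.$$
The bounded sequence $\{x_n\}$ therefore converges weakly to a point of $S$. ∎

For the anchored algorithm, the sum in (12) may be truncated. Let $\nu(k)$ be the least $b\ge k$ with $\beta_k+\dots+\beta_b\ge1$.

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm 2.2. Assume one of (H1)–(H3), read with $\alpha_n\equiv0$, so that (H1) imposes no further restriction on the steps. Suppose that (2) holds and*
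$$\lim_{k\to\infty}\theta(k,\nu(k))=0.\tag{13}$$
*Then:*

(a) *$\|x_n-\bar x_n\|\to0$, where $\{\bar x_n\}$ is generated by the same algorithm without errors;*

(b) *if $X$ is uniformly smooth, then $\{x_n\}$ converges strongly to $Qu\in S$.*

*Proof.* Fix $p\in S$. Note that $\|\bar x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|\}$.

*Step 1. The errors on one block.* Let $b=\nu(a)$, and put
$$\varepsilon=\sum_{n=a}^b\|e_n\|,\qquad R=\|x_a-p\|+\|u-p\|+\varepsilon.$$
By induction, $\|y_n-p\|\le R$ for $a\le n\le b$. Define
$$x'_a=x_a,\qquad x'_{n+1}=y_n,\qquad e'_n=e_n+x_n-x'_n.$$
This is a run of Algorithm 2.1 with $\alpha_n\equiv0$, errors $e'_n$ and the same points $y_n$. Moreover,
$$\sum_{n=a}^b\|x_n-x'_n\|=\sum_{n=a}^{b-1}\beta_n\|u-y_n\|\le2R.$$
Apply Lemma 2.5 to this run. Its quantity $E$ is at most $3R$. Since $K(n,n)=1$, we also have $\eta_n\le\Theta^{1/r}$ on $[a,b]$. Hence
$$\varepsilon\le\sum_{n=a}^b\eta_n\big(\|y_n-x'_n\|+\|x_n-x'_n\|\big)\le C\Theta^{1/r}R.$$
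The function $\nu$ is nondecreasing, so $\Theta\le\sup_{k\ge a}\theta(k,\nu(k))$. By (13), and after moving the term in $\varepsilon$ to the left,
$$\varepsilon\le o(1)\big(\|x_a-p\|+\|u-p\|\big)\qquad(a\to\infty).\tag{14}$$

*Step 2. Proof of (a).* Put $\Delta_n=\|x_n-\bar x_n\|$. Then $\Delta_{n+1}\le(1-\beta_n)\Delta_n+\|e_n\|$. Let $a_0=0$ and $a_{j+1}=\nu(a_j)+1$, and let $\varepsilon_j$ be the sum of the $\|e_n\|$ over $a_j\le n<a_{j+1}$. By (14),
$$\Delta_{a_{j+1}}\le e^{-1}\Delta_{a_j}+\varepsilon_j,\qquad\varepsilon_j\le o(1)(\Delta_{a_j}+1).$$
Thus $\Delta_{a_j}\to0$ and $\varepsilon_j\to0$. Within the $j$th block, $\Delta_n\le\Delta_{a_j}+\varepsilon_j$. This proves (a).

*Step 3. Proof of (b).* It remains to show that $\bar x_n\to Qu$. This is contained in [1] when $X$ is also uniformly convex. We give a short proof that does not need this assumption.

Fix an integer $h\geq1$ and let $z_n=J_{c_{n-1}}\cdots J_{c_{n-h}}\bar x_{n-h}$ for $n\ge h$. Since $\beta_n\to0$, we have $\|\bar x_n-z_n\|\to0$. By Lemma 2.2, some $f_n\in Tz_n$ has norm $O(h^{-1/2})$, uniformly in $n$. Letting $h$ grow slowly with $n$, we obtain points $z_n$ and $f_n\in Tz_n$ with $\bar x_n-z_n\to0$ and $f_n\to0$.

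For $t>0$ we have $(u-J_tu)/t\in T(J_tu)$. Accretivity gives
$$\langle u-J_tu,\mathcal J(z_n-J_tu)\rangle\le t\|f_n\|\,\|z_n-J_tu\|\to0\qquad(n\to\infty).$$
The map $\mathcal J$ is uniformly continuous on bounded sets. Letting $t\to\infty$ and using Lemma 2.1(iii), we get $\limsup\langle u-Qu,\mathcal J(\bar x_n-Qu)\rangle\le0$. Finally,
$$\|\bar x_{n+1}-Qu\|^2\le(1-\beta_n)\|\bar x_n-Qu\|^2+2\beta_n\langle u-Qu,\mathcal J(\bar x_{n+1}-Qu)\rangle,$$
and Lemma 2.1(iv) applies. ∎

Under (M), criterion (12) reduces to the convergence of a single series, and it cannot be weakened.

**Theorem 3.3.** *Let $1\le r\le2$, assume (M), and consider the condition*
$$\sum_{n=0}^\infty\eta_n^r\Big(\frac{c_n}{\sqrt{c_0^2+\dots+c_n^2}}\Big)^{2-r}<\infty.\tag{15}$$

(a) *If (15) holds, then (12) holds.*

(b) *If (15) fails, there are a Banach space $X$ and a linear $m$-accretive operator on $X$ with the following properties. For every choice of $\alpha_n\in[0,1-\delta]$, Algorithm 2.1 generates an unbounded sequence satisfying (2). So does Algorithm 2.2, for suitable $u$ and $\{\beta_n\}$.*

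*In (b), if $r=1$, then $X$ can be taken reflexive with the Opial property. If $r>1$, then $X$ can be taken to be a complex $L^q$ space, for any given $q\in(1,\infty)$ with $r=\min\{2,q/(q-1)\}$.*

*Proof.* Let $\tau_n$ be the $n$th term in (15). Then $\tau_n=(h_n\sqrt{s_n})^rK(n,0)^2$.

*Step 1. Proof of (a).* If $n\ge k$ and $n\notin N_k$, then $K(n,k)\le\sqrt2K(n,0)$. Together with Lemma 2.4 for $\rho=r$, this gives $\theta(k,\infty)\le C\sum_{n\ge m(k)}\tau_n$. Since $s_k\to\infty$, we have $m(k)\to\infty$, and (12) follows.

*Step 2. A dyadic decomposition.* Suppose that (15) fails. For $j\ge0$ put
$$\omega_j=\frac{2^{-j}}{c_0},\qquad I_j=\{n:\tfrac12<\omega_j\sqrt{s_n}\le1\},\qquad b_j=\omega_j\sum_{n\in I_j}\eta_nc_n.$$
The sets $I_j$ are finite and partition the indices. By (M), $h_ns_n\le\kappa\sum_{k\le n}\eta_kc_k$. Hence
$$h_n\sqrt{s_n}\le2\kappa\sum_{i\le j}2^{i-j}b_i\qquad(n\in I_j).$$
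Also $\sum_{n\in I_j}K(n,0)^2\le4$. If $\{b_j\}$ belonged to $\ell^r$, Young's convolution inequality would give $\sum\tau_n<\infty$. Therefore $\{b_j\}\notin\ell^r$.

*Step 3. The space and the operator.* We construct a complex space $X$, a complex-linear $m$-accretive operator $T$, unit vectors $\phi,\phi_0,\phi_1,\dots$ with biorthogonal functionals of norm one, and numbers $a_j\ge0$ such that
$$T\phi=0,\qquad T\phi_j=i\omega_j\phi_j,\qquad x_0=\sum a_j\phi_j\ \text{converges},\qquad\sum a_jb_j=\infty.$$
If $r>1$, duality provides nonnegative $\{a_j\}\in\ell^{r/(r-1)}$ with $\sum a_jb_j=\infty$.

- For $r>1$ and $q\ge2$, take $X=\mathbb C\oplus_q\ell^q$ with its unit vectors, and let $T$ be the diagonal operator with the prescribed eigenvalues. It is $m$-accretive because $|1+it\omega_j|\ge1$.

- For $1<q<2$, take $X=L^q(\mathbb T^{\mathbb N_0})$ with Haar probability measure. Let $\phi=1$ and $\phi_j(\zeta)=\zeta_j$. Let $-T$ generate the strongly continuous group of isometries induced by $\zeta\mapsto(e^{-i\omega_jt}\zeta_j)_j$, so that $T$ is $m$-accretive. The functionals are Fourier coefficients. The series for $x_0$ converges in $L^2$, and hence in $X$.

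- For $r=1$, split the indices $j$ into consecutive finite blocks $F_1,F_2,\dots$ with $\sum_{j\in F_m}b_j\ge1$, and put $a_j=1/m$ on $F_m$. Let $X$ be the $\ell^2$-sum of $\mathbb C$ and the spaces $\ell^\infty(F_m)$, with $T$ diagonal as before. This space is reflexive. It has the Opial property, since $z_n\rightharpoonup0$ implies $\|z_n+z\|^2-\|z_n\|^2\to\|z\|^2$.

*Step 4. The errors.* For $n\in I_j$, put
$$e_n=\varepsilon_n\phi,\qquad\varepsilon_n=\min\{1,\tfrac12\eta_nc_n\omega_ja_j\}.$$
Since $\sum a_jb_j=\infty$, we have $\sum\varepsilon_n=\infty$. These errors do not affect the coefficients of the $\phi_j$. The coefficient of $\phi_j$ in $y_n-x_n$ is
$$a_j\,\frac{-ic_n\omega_j}{1+ic_n\omega_j}\prod_{k<n}\frac{1+i\alpha_kc_k\omega_j}{1+ic_k\omega_j}.$$
For $n\in I_j$, its modulus is at least $a_jc_n\omega_je^{-s_n\omega_j^2/2}\ge\frac12a_jc_n\omega_j$. Thus (2) holds. But the coefficient of $\phi$ in $x_n$ is $\xi_n=\sum_{k<n}\lambda_k\varepsilon_k$, which tends to infinity.

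For Algorithm 2.2, take this example with $\alpha_n\equiv0$, and put
$$\Pi_n=(1+\xi_n)^{-1/2},\qquad\beta_n=1-\Pi_{n+1}/\Pi_n,\qquad u=0.$$
Since $\varepsilon_n\le1$ and $\xi_n\to\infty$, we have $\beta_n\to0$ and $\sum\beta_n=\infty$. By linearity, $\{\Pi_nx_n\}$ is generated by Algorithm 2.2 with errors $\Pi_ne_n$, and (2) still holds. Its norm is at least $\Pi_n\xi_n$, which tends to infinity. ∎

For $1<q<\infty$, every $L^q$ space is uniformly convex and uniformly smooth. Theorems 3.1–3.3 therefore give the following characterization.

**Corollary 3.1.** *Fix steps and tolerances satisfying (M), and fix $\alpha_n\in[0,1-\delta]$. Consider either of the following classes:*

(i) *all real or complex $L^q$ spaces, for a fixed $q\in(1,\infty)$, with $r=\min\{2,q/(q-1)\}$;*

(ii) *all reflexive spaces with the Opial property, with $r=1$.*

*Then (15) is necessary and sufficient for every sequence generated by Algorithm 2.1 under (2) to converge weakly to a zero, for every space in the class and every $m$-accretive operator with a zero.*

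*In case (i), condition (15) is also necessary and sufficient for strong convergence of Algorithm 2.2 under (2), for all such spaces and operators and all admissible $u$ and $\{\beta_n\}$.*

If the steps are bounded, or if $c_n=(n+1)^s$ with $s>0$, then $K(n,k)$ is comparable to $(n-k+1)^{-1/2}$. Condition (15) becomes $\sum_{n\geq1}\eta_n^rn^{r/2-1}<\infty$, which gives the table in Section 1. For $c_n=2^n$ it becomes $\sum\eta_n^r<\infty$.

**Corollary 3.2.** *Let $X$ be uniformly smooth. Suppose that the steps are bounded, or that $c_n=(n+1)^s$ with $s>0$. If $\beta_n=(n+1)^{-a}$ with $0<a\le1$, and (2) holds with $\eta_n=o(n^{-a/2})$, then Algorithm 2.2 converges strongly to $Qu$.*

*Proof.* Here $\nu(k)-k=O(k^a)$. For $r=1$, it follows that
$$\theta(k,\nu(k))=O\Big(\sqrt{\nu(k)-k+1}\ \sup_{n\ge k}\eta_n\Big)\to0.$$
Apply Theorem 3.2 in case (H1). ∎

**Remark 3.1.** Case (H2) places no regularity assumption on the steps or tolerances. In a Hilbert space, Theorem 3.1 therefore contains Theorem 1.1. In this case (13) reads $\sum_{n=k}^{\nu(k)}\eta_n^2\to0$, which holds if $\sum\eta_n^2<\infty$ or $\eta_n^2=o(\beta_n)$. So Theorem 3.2 contains Theorem 1.2 and both criteria of [15].

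**Remark 3.2.** The necessity statements need some regularity such as (M). Take $c_n=1$, let $\eta_{2^j}=j^{-1/2}$ for $j\ge1$, and let $\eta_n=0$ otherwise. Then $\sum\eta_n^2=\infty$, but (12) holds with $r=1$, so Theorem 3.1 still gives weak convergence in Hilbert space. We do not claim that (13) is necessary for an individual sequence $\{\beta_n\}$. We also leave open whether (H3) can be extended from subspaces of $L^q(\Omega;H)$ to all spaces with modulus of convexity of power type $q$.
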